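\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\wm}{\widehat m}
\newcommand{\weta}{\widehat\eta}
\newcommand{\ws}{\widehat\sigma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
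\newcommand{\cp}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{A smoothness threshold for robust spline estimators\\ in partially linear additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spline $MM$-estimators for partially linear additive models minimize a bounded loss, and on clean data they are expected to behave like least squares. We show that this can fail, and we find the smoothness at which it does. Assume that the linear covariates are bounded, that the variance of an additive function controls the variances of its terms, and that each nonparametric covariate gives mass at least $c|I|^\alpha$ to every interval $I$. Let the components have H\"older smoothness $s$, not exceeding the spline order, and let the errors be symmetric and unimodal. If $s>\alpha/2$, the $MM$-estimator attains the rate $n^{-s/(2s+1)}$. If $s<\alpha/2$ and there are at least three components, we construct a fixed singular design and components for which the estimated curves converge in measure, up to constants, to wrong functions, and the prediction error tends to infinity. This happens even with normal errors, for a range of spline dimensions that contains the usual one. When also $\alpha<2s+1$, least squares attains the rate $n^{-s/(2s+1)}$ on those same data. Without the variance condition, this separation occurs with infinitely differentiable components and marginal densities bounded away from zero and infinity. For normal errors, differentiable losses growing like $|t|^\gamma$, $0<\gamma\le1$, under mild regularity, and spline dimensions growing as a small power of $n$, the threshold for consistency is $\alpha(2-\gamma)/4$. The critical values themselves are left open.
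\end{abstract}

\section{Introduction}

Additive structures allow a regression function of several covariates to be estimated at univariate rates (Stone, 1985). In a partially linear additive model we observe $n$ independent copies of $(Y,\bZ,\bX)$, where $\bZ\in\R^q$, $\bX\in[0,1]^p$ and
\begin{equation}\label{model}
Y=m(\bZ,\bX)+\sigma\varepsilon=\mu+\bbe^{\top}\bZ+\sum_{j=1}^p\eta_j(X_j)+\sigma\varepsilon .
\end{equation}
The error $\varepsilon$ is independent of the covariates, and the functions $\eta_j$ matter only up to additive constants. Replacing each $\eta_j$ by a spline with $k$ coefficients turns \eqref{model} into a linear regression problem.

He and Shi (1996) and He \textsl{et al.} (2002) combined this device with convex losses in partially linear models. To protect also against bad leverage points, Boente and Mart\'{\i}nez (2021), hereafter BM, fit \eqref{model} by the $MM$-estimators of Yohai (1987), whose loss is bounded. Mart\'{\i}nez (2025) adds variable selection. BM state uniform consistency and rates close to $n^{-r/(2r+1)}$ for components with a Lipschitz derivative of order $r\ge1$. They deliberately avoid assumptions on the density of $\bX$, and they suggest that bounds on the marginal densities would give that rate exactly. We ask how far such results can be taken. In particular, does a bounded loss work whenever least squares does?

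The known sufficient conditions leave a gap here. Let $\zeta_k$ be the largest ratio of the supremum norm to the $L^2$ norm on the spline space, and let $\Delta_k$ be the approximation error. Least squares needs only $\zeta_k^2\log k=o(n)$ and $\Delta_k\to0$ (Belloni \textsl{et al.}, 2015). For other criteria, even convex ones, the general theory also asks for $\zeta_k\Delta_k\to0$ (Stone, 1986; Huang, 2001). This extra condition looks like a by-product of Taylor expansions. We show that for bounded losses it is a real restriction and that its exponent is exact.

Suppose that each $X_j$ gives mass at least $c|I|^\alpha$ to every interval $I$, that $\bZ$ is bounded, and that the usual variance inequality excluding concurvity holds. For components of smoothness $s$, the extra condition then follows from $s>\alpha/2$, and in this range the $MM$-estimator has the least squares rate (Theorem \ref{upper}). Our main result, Theorem \ref{lower}, treats $s<\alpha/2$ and $p\ge3$. It gives a fixed singular design in the same class on which the estimated components converge to wrong functions and the prediction error diverges, for a range of $k$ that includes $k\asymp n^{1/(2s+1)}$. No outliers are involved, and least squares keeps its rate if $\alpha<2s+1$ and the errors have finite variance. Theorem \ref{gamma} gives the corresponding threshold for unbounded losses, under normal errors. Thus, for $\alpha=1$, normal errors and $k$ a small power of $n$, the smoothness needed for consistency over this class of designs is $1/2$ for the bisquare loss, $1/4$ for Huber's loss and $0$ for least squares.

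The example rests on an identity $G(X_1)+G(X_2)+G(X_3)=0$ in which $G$ is not square integrable. The identity is an exact concurvity (Buja \textsl{et al.}, 1989), but no variance calculation detects it. It gives the regression function a second additive decomposition, which is unbounded and piecewise linear. Splines reproduce this decomposition exactly, except on a set of probability about $k^{-\alpha}$, where their error is huge. Least squares rejects it. A bounded loss pays only $k^{-\alpha}$ for that set, against $k^{-2s}$ for the true decomposition.

That sums of three non-integrable variables behave differently from sums of two goes back to Simons (1977). Inconsistency of redescending estimators is known for multimodal errors (Freedman and Diaconis, 1982), which is a different mechanism. Recent minimax theory for dependent additive designs (Ferrere \textsl{et al.}, 2026) assumes a joint density bounded away from zero, and so excludes the phenomenon. We know of no earlier example that separates robust from least squares additive splines in this way.

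Section \ref{sec:est} defines the estimators and Section \ref{sec:cons} gives the positive results. The example is in Section \ref{sec:incons}, unbounded losses are treated in Section \ref{sec:unb}, and Section \ref{sec:final} discusses limitations. The Appendix contains the proofs.

\section{The robust estimators}\label{sec:est}

\subsection{Preliminaries}

For $s>0$, let $\cC^s$ be the Banach space of functions on $[0,1]$ with $\lceil s\rceil-1$ derivatives, the last one H\"older continuous of order $s-\lceil s\rceil+1$. The class $\mathcal H_r$ of BM is $\cC^{r+1}$.

Let $\cS_k$ be a space of splines of fixed order $\ell\ge2$ and dimension $k$. The interior knots are simple and non-random, and the ratio of the largest to the smallest spacing stays bounded. Let $Q=Q_k$ be a local quasi-interpolant (de Boor, 2001, Chapter XII). It is a linear projection onto $\cS_k$, the coefficient of each $B$-spline in $Q\eta$ depends only on the values of $\eta$ on its support, and
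\[
\|\eta-Q\eta\|_\infty\le Ck^{-s}\|\eta\|_{\cC^s},\qquad 0<s\le\ell .
\]
The fitted functions form the space
$\cM_k=\{a+\bb^\top\mathbf z+\sum_{j}g_j(x_j):a\in\R,\ \bb\in\R^q,\ g_j\in\cS_k\}$.

For a function $f$ of the covariates we write
\[
\|f\|_2=(\E f^2)^{1/2},\qquad \|f\|_*=\{\E\min(1,f^2)\}^{1/2}.
\]
When $f$ depends on the sample, the expectation refers to a new observation. Thus $\|\wm-m\|_2$ is the prediction distance $\pi_{\Prob}$ of BM. The truncated version $\|\cdot\|_*$ satisfies the triangle inequality but is not homogeneous.

\subsection{The $M$- and $MM$-estimators}

Given a loss $\rho$ and a scale estimator $\ws$, let $\wm=\widehat\mu+\widehat\bbe{}^\top\mathbf z+\sum_j\weta_j(x_j)$ be any global minimizer of
\begin{equation}\label{est}
\sum_{i=1}^n\rho\left(\frac{Y_i-g(\bZ_i,\bX_i)}{\ws}\right),\qquad g\in\cM_k .
\end{equation}
The $MM$-estimator of BM uses a bounded $\rho$ and an $S$-scale $\ws$, that is, the smallest $M$-scale of the residuals over $\cM_k$, computed with a second bounded loss $\rho_0$ and calibrated at the error distribution. Their initial $S$-estimator also minimizes \eqref{est}, with $\rho=\rho_0$. The choice $\rho(t)=t^2$ gives the least squares estimator $\wm_{\rm LS}$.

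\section{Consistency results}\label{sec:cons}

We use four assumptions on the errors, the loss and the components, and two on the design.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The error has an even density which is non-increasing in $|t|$, and strictly decreasing for small $|t|$.
\item\label{A2} The loss $\rho$ is even, has a Lipschitz second derivative, and increases strictly from $\rho(0)=0$ to $\rho(t_0)=1$ on some interval $[0,t_0]$. It equals $1$ beyond $t_0$.
\item\label{A3} $\ws\cp\sigma$.
\item\label{A4} $\eta_1,\dots,\eta_p\in\cC^s$, where $0<s\le\ell$.
\end{enumerate}
\begin{enumerate}[label=\textbf{D\arabic*}]
\item\label{D1} For some $\alpha\ge1$ and $c>0$, we have $\Prob(X_j\in I)\ge c|I|^\alpha$ for all $j$ and all intervals $I\subset[0,1]$.
\item\label{D2} $\bZ$ is bounded, and there is $C$ such that, for all $\bb\in\R^q$ and all bounded measurable $g_1,\dots,g_p$,
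\[
\|\bb\|^2+\sum_{j=1}^p\Var g_j(X_j)\le C\,\Var\Big\{\bb^\top\bZ+\sum_{j=1}^pg_j(X_j)\Big\}.
\]
\end{enumerate}

\begin{remark}\label{remass}
The bisquare loss satisfies \ref{A2}. The $S$-scale satisfies \ref{A3} under \ref{A1} and \ref{A4}, provided $\rho_0$ satisfies \ref{A2}, $k\to\infty$ and $k\log n=o(n)$; this is essentially Proposition 3.2 of BM, and we recall the argument after Lemma \ref{basic}. Marginal densities bounded away from zero give \ref{D1} with $\alpha=1$. By Lemma 1 of Stone (1985), \ref{D2} holds for bounded $\bZ$ if $\E\Var(\bZ|\bX)$ is non-singular and $\bX$ has a joint density bounded away from zero and infinity.
\end{remark}

Assumptions \ref{D1} and \ref{D2} imply, as shown in the Appendix, that
\begin{equation}\label{nik}
\|v\|_\infty\le Ck^{\alpha/2}\|v\|_2,\qquad v\in\cM_k .
\end{equation}
Our benchmark is Theorem 4.1 of Belloni \textsl{et al.} (2015). Under \eqref{nik} and \ref{A4}, and for centred errors of finite variance, it gives
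\begin{equation}\label{ls}
\|\wm_{\rm LS}-m\|_2=O_{\Prob}\big(k^{-s}+\sqrt{k/n}\big)\qquad\text{if }k\to\infty\text{ and }k^\alpha\log k=o(n).
\end{equation}
So least squares attains $n^{-s/(2s+1)}$ whenever $\alpha<2s+1$. A bounded loss does the same when $\alpha<2s$.

\begin{theorem}\label{upper}
Assume \ref{A1} to \ref{A4}, \ref{D1} and \ref{D2}, with $s>\alpha/2$. If $k\to\infty$ and $k^{\alpha+1}\log n=o(n)$, then
\[
\|\wm-m\|_2=O_{\Prob}\big(k^{-s}+\sqrt{k/n}\big).
\]
Moreover, $\widehat\bbe\cp\bbe$ and, if all components are centred to have integral zero, $\|\weta_j-\eta_j\|_\infty\cp0$. The choice $k\asymp n^{1/(2s+1)}$ is allowed and gives the rate $n^{-s/(2s+1)}$.
\end{theorem}

With $\alpha=1$, this proves under \ref{D2} the exact rate anticipated in Remark 3.2 of BM, and it lowers the required smoothness to $s>1/2$. Up to a logarithm, the conditions are those that Huang (2001) uses for concave criteria.

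With at most two components, no threshold is needed to exclude a wrong limit.

\begin{proposition}\label{two}
Let $p\le2$. Assume \ref{A1} to \ref{A4} and \ref{D2}, and let $\E\Var(\bZ|\bX)$ be non-singular. If $k\to\infty$ and $k\log n=o(n)$, then
\[
\|\widehat\bbe-\bbe\|+\sum_{j=1}^p\inf_{a\in\R}\|\weta_j-\eta_j-a\|_*=O_{\Prob}\big(k^{-s}+\sqrt{k\log n/n}\big).
\]
\end{proposition}

\section{Inconsistency below the threshold}\label{sec:incons}

\subsection{The design}\label{sec:design}

Call $s$ \emph{admissible} if $s=\ell$, or if $0<s<\ell$ and $s$ is not an integer. For such $s$, fix a function $\varphi\in\cC^s$ supported in $[0.8,0.9]$, with $|\varphi|\le1$ and
\begin{equation}\label{exact}
\inf_{v\in\cS_k}\int_0^1(\varphi-v)^2\ge ck^{-2s}\qquad\text{for all large }k .
\end{equation}
Such a function exists by Lemma \ref{phi}. When $s=\ell$ it can be taken infinitely differentiable.

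Fix $\alpha\ge1$ and $\theta\in(1/4,1)$, and divide $(0,1]$ into the blocks
\[
J=(2/3,1],\qquad H=(1/3,2/3],\qquad I_i=\big(\theta^{(i+1)/\alpha}/3,\ \theta^{i/\alpha}/3\big],\quad i\ge0 .
\]
For a block $B$, let $\pi_B$ be the probability on $B$ with density proportional to $\min\{|B|/4,\dist(x,\R\setminus B)\}^{\alpha-1}$. It is uniform when $\alpha=1$. In every case the density of $\pi_J$ is constant on $J'=[3/4,11/12]$. Put $\pi_0=(\pi_J+\pi_H+\pi_{I_0})/3$ and define
\[
S(x)=\begin{cases}0,&x\in J\cup\{0\},\\ 48(x-1/2),&x\in H,\\ (-2)^i,&x\in I_i,\end{cases}
\qquad\qquad G=\varphi+S .
\]
The map $h(y)=1/2+y/48$ satisfies $G(h(y))=y$ for $|y|<8$.

Let $\Lambda$ be the law of the vector obtained by choosing one of the following three triples, each with probability $1/3$, and then permuting its entries at random.
\begin{enumerate}[label=(\roman*)]
\item $\big(h(U),h(U'),h(-U-U')\big)$, where $U$ and $U'$ are independent and uniform on $[-3,3]$.
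\item $\big(W,\,h(V-G(W)/2),\,h(-V-G(W)/2)\big)$, where $W\sim\pi_0$ and $V$ is uniform on $[-1,1]$, independently.
\item A triple with law $\pi_{I_i}\otimes\pi_{I_i}\otimes\pi_{I_{i+1}}$, where the level $i\ge0$ has probability $(1-\theta)\theta^i$.
\end{enumerate}
The arguments of $h$ lie in $[-6,6]$ in case (i) and in $[-5,5]$ in case (ii). In all three cases,
\begin{equation}\label{null}
G(X_1)+G(X_2)+G(X_3)=0,
\end{equation}
while $\E G^2(X_1)=\infty$ because $4\theta>1$. In spite of \eqref{null}, the design is well conditioned.

\begin{proposition}\label{design}
Let $p\ge3$ and $(X_1,X_2,X_3)\sim\Lambda$. Independently, let $(X_4,\dots,X_p,\bZ)$ be uniform on $[0,1]^{p-3}\times[-1,1]^q$. Then \ref{D1} and \ref{D2} hold. The marginal densities are bounded and almost everywhere positive, and for $\alpha=1$ they are bounded away from zero.
\end{proposition}

\subsection{The limit of the estimators}

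Let $\Pi$ be the orthogonal projection in $L^2[0,1]$ onto the span of the $B$-splines supported in $J'$, and put $e=\varphi-\Pi\varphi$. Define
\[
\tau_k=\tau_k(\eta_1,\eta_2,\eta_3)=\frac{\sum_{j=1}^3\int_0^1(\eta_j-Q\eta_j)\,e}{3\int_0^1e^2}\,.
\]
For large $k$ these linear functionals are uniformly bounded on $(\cC^s)^3$, and $\tau_k(\varphi,\varphi,\varphi)=1$ (Lemma \ref{spl}).

\begin{theorem}\label{lower}
Let $p\ge3$ and $\alpha\ge1$, let $s<\alpha/2$ be admissible, and let the covariates be as in Proposition \ref{design}. Assume \ref{A1} to \ref{A4} and
\begin{equation}\label{range}
k\to\infty,\qquad k^{s+\max(s,1)}\log n=o(n).
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item There are random constants $\widehat a_j$ such that
\[
\int_0^1\min\big\{1,(\weta_j-\widehat a_j-\eta_j+\tau_kG)^2\big\}\cp0,\qquad j=1,2,3 .
\]
\item If $\liminf|\tau_k|>0$, then $\|\wm-m\|_2\cp\infty$.
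\end{enumerate}
In particular, if $\eta_1=\eta_2=\eta_3=\varphi$, then the prediction error diverges and, for $j\le3$, $\weta_j-\widehat a_j$ converges in measure to $-S$, in probability.
\end{theorem}

So the fitted curves are flat where the true ones vary, and they show an unbounded staircase where the true ones vanish.

\begin{remark}\label{remmain}
The range \eqref{range} contains $k\asymp n^{1/(2s+1)}$. With this $k$, normal errors and $2s<\alpha<2s+1$, least squares has error $O_{\Prob}(n^{-s/(2s+1)})$ by \eqref{ls}, while the error of the $MM$-estimator tends to infinity. An integer $s<\ell$ is covered by applying the theorem with a slightly larger exponent.

The failure is not confined to one regression function. The components for which $\tau_k\to0$ form a proper closed subspace of $(\cC^s)^p$. On its open and dense complement the prediction error diverges along a subsequence.

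The proof also covers any data-driven $k$ lying between two sequences that satisfy \eqref{range}, as long as \ref{A3} holds. Selecting $k$ in such a range by the robust $BIC$ of BM therefore does not help.
\end{remark}

When $s\ge1/2$, the marginal densities in Theorem \ref{lower} have zeros. The first part of the next result removes them, at the price of \ref{D2}. The second part shows that the linear coefficient can be affected as well.

\begin{corollary}\label{variants}
Let $\varepsilon$ be standard normal, assume \ref{A2} and \ref{A3}, let $s$ be admissible and take $k\asymp n^{1/(2s+1)}$.
\begin{enumerate}[label=(\alph*)]
\item For $p=4$ there are components in $\cC^s$ and a design such that
\[
\|\wm_{\rm LS}-m\|_2=O_{\Prob}(n^{-s/(2s+1)})\qquad\text{and}\qquad\|\wm-m\|_2\cp\infty .
\]
In this design $\bZ$ is uniform and independent of $\bX$, all marginal densities are bounded away from zero and infinity, and continuous components are identifiable up to constants. For $s=\ell$ the components are infinitely differentiable.
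\item If $s<1/2$, there are components in $\cC^s$ and a design with $p=3$ and one binary covariate $Z$, satisfying \ref{D2} and \ref{D1} with $\alpha=1$, such that $\widehat\beta_{\rm LS}\cp\beta$ and $\widehat\beta\cp\beta+3$. Here $Z$ is a function of $\bX$.
\end{enumerate}
\end{corollary}

\begin{remark}
We compare with the arXiv version of BM. Take $s=\ell=4$ in part (a), and use the $S$-scale. Their conditions C1 to C5 hold with $r_j=2$ and $\nu_j=1/9$, reading C1 as unimodality. Their separation condition follows from identifiability and the Arzel\`a--Ascoli theorem. Hence their Theorem 3.3 on uniform consistency needs an additional assumption on the design. Its proof uses their condition C7, which is also a hypothesis of their Theorem 3.5. That condition bounds $\Prob\{\bb^\top\bZ+\sum_jg_j(X_j)=a\}$ away from one over all non-zero choices, and it fails for every design: take a single non-zero $g_1$ supported on a set of small probability. Theorem \ref{upper} supplies a replacement.

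Part (b) violates their condition C6, that $\bZ$ be non-degenerate given $\bX$. It shows that, for $s<1/2$, the least squares condition \ref{D2} cannot take its place.
\end{remark}

\section{Unbounded loss functions}\label{sec:unb}

The threshold depends on how fast the loss grows. For $0<\gamma\le1$ we replace \ref{A2} by the following condition, which Huber's loss satisfies with $\gamma=1$.
\begin{enumerate}
\item[\textbf{A2$'$}] The loss $\rho$ is even and $\rho(0)=0$. Its derivative $\psi$ is Lipschitz, of bounded variation and non-negative on $[0,\infty)$, and $\psi(t)\asymp t^{\gamma-1}$ as $t\to\infty$.
\end{enumerate}

\begin{theorem}\label{gamma}
Let $\varepsilon$ be standard normal, assume \textbf{A2$'$}, \ref{A3} and \ref{A4}, and let $k\asymp n^\nu$ with $\nu>0$.
\begin{enumerate}[label=(\alph*)]
\item Assume \ref{D1} and \ref{D2}. If $s>\alpha(2-\gamma)/4$, $\nu\le1/(2s+1)$ and $\nu<1/\alpha$, then $\|\wm-m\|_2\cp0$.
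\item If $p\ge3$, $s<\alpha(2-\gamma)/4$ is admissible and $\nu<1/\{s+\max(s,1)\}$, then the conclusions of Theorem \ref{lower} hold for the design of Proposition \ref{design}, provided $\theta$ is close enough to $1/4$.
\end{enumerate}
\end{theorem}

\section{Final comments}\label{sec:final}

Over the designs satisfying \ref{D1} and \ref{D2}, the theory of spline $MM$-estimators extends to all $s>\alpha/2$ and, for $p\ge3$, to no $s<\alpha/2$. The obstacle lies in the estimator, not in the model. For example, if \eqref{est} is minimized subject to $\|g\|_\infty\le\log n$, the proof of Lemma \ref{basic} still applies. It gives the prediction rate $(k^{-s}+\sqrt{k\log n/n})\log n$ for every design with bounded $\bZ$, at the cost of equivariance.

Our designs are singular, and some degeneracy is unavoidable for a wrong limit. If $\bX$ has an almost everywhere positive density, convergence of a sum $\sum_jf_j(X_j)$ to zero in probability implies convergence in Lebesgue measure on the cube. By Fubini's theorem each term then converges in measure, up to a constant.

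We have not settled the critical values $s=\alpha/2$ and $s=\alpha(2-\gamma)/4$, dimensions $k$ beyond the stated ranges, or non-differentiable losses such as the absolute value. All results concern global minimizers of \eqref{est}.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $k$, and $k$ is taken large. We write $P_n$ and $P$ for the empirical and the true distribution, and
\[
u=\sigma\varepsilon,\qquad \Delta=k^{-s},\qquad \xi=k\log n/n,\qquad d_n=\Delta+\sqrt\xi,\qquad \cV=[\sigma/2,2\sigma].
\]
Let $\bar m\in\cM_k$ be $m$ with each $\eta_j$ replaced by $Q\eta_j$, so that $\|m-\bar m\|_\infty\le C\Delta$. A second subscript on a norm indicates the measure. We use three standard facts about splines $v=\sum_ic_iB_i\in\cS_k$ (de Boor, 2001, Chapters XI and XII).
\begin{enumerate}[label=(S\arabic*)]
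\item\label{S1} $|c_i|\le C\sup_{{\rm supp}\,B_i}|v|$ and $|c_i|\le Ck^{1/2}\|v\|_{L^2({\rm supp}\,B_i)}$.
\item\label{S2} In each knot interval, $|v|$ is at least half of its maximum on a subinterval of length $c/k$. This follows from Markov's inequality for polynomials.
\item\label{S3} Let $f^\sharp=\sum_if(t_i)B_i$ be Schoenberg's approximation, where the $t_i$ are the knot averages. Then $f^\sharp(x)$ is a convex combination of values of $f$ within $C/k$ of $x$, and it equals $f(x)$ if $f$ is affine on that neighbourhood. The non-zero $t_i$ are at least $c/k$.
\end{enumerate}

\subsection{Proofs of Theorem \ref{upper} and Proposition \ref{two}}

For $\varsigma\in\cV$, put $\rho_\varsigma(t)=\rho(t/\varsigma)$, $\psi_\varsigma=\rho_\varsigma'$, $\lambda_\varsigma(t)=\E\psi_\varsigma(u+t)$, $\kappa_\varsigma=\lambda_\varsigma'(0)$ and
\begin{equation}\label{layer}
D_\varsigma(t)=\E\{\rho_\varsigma(u+t)-\rho_\varsigma(u)\}=\int_0^\infty\psi_\varsigma(y)\{\Prob(|u|\le y)-\Prob(|u+t|\le y)\}\,dy .
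\end{equation}
Under \ref{A1} and \ref{A2}, $D_\varsigma$ is non-decreasing in $|t|$, $D_\varsigma'=\lambda_\varsigma$ and $\lambda_\varsigma(0)=0$. Also $\kappa_\varsigma=-\int\psi_\varsigma\,df_u>0$, where $f_u$ is the density of $u$. Taylor's formula therefore gives, uniformly over $\cV$,
\begin{equation}\label{facts}
c\min(1,t^2)\le D_\varsigma(t)\le Ct^2,\qquad|\lambda_\varsigma(t)-\kappa_\varsigma t|\le Ct^2,\qquad|\lambda_\varsigma|\le C,\qquad c\le\kappa_\varsigma\le C .
\end{equation}

\begin{lemma}\label{ep}
Let $\mathcal F$ be a class of functions bounded by $C$ whose $L^2(\mathbb Q)$ covering numbers are at most $(C/\epsilon)^{CN}$ for all probabilities $\mathbb Q$ and $0<\epsilon<1$, where $N\ge1$. Outside an event of probability $O(n^{-2})$, all $f\in\mathcal F$ satisfy
\[
|(P_n-P)f|\le C\big\{(Pf^2)^{1/2}(N\log n/n)^{1/2}+N\log n/n\big\}.
\]
\end{lemma}

\begin{proof}
Put $a^2=N\log n/n$, which we may assume to be at most one. For $r=2^ia$, Proposition 2.1 of Gin\'e and Guillou (2001) bounds the expected supremum of $|(P_n-P)f|$ over $\{Pf^2\le r^2\}$ by $Cra$. By the inequality of Talagrand (1996), the supremum itself obeys such a bound with probability $1-O(n^{-3})$. Take a union over the $O(\log n)$ relevant values of $i\ge0$.
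\end{proof}

The covering condition holds for the functions $F(v)$, where $F$ is bounded and of bounded variation and $v$ ranges over a linear space of dimension $O(N)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). It is preserved by sums, and by products with bounded scalars or a fixed bounded function. This covers all the classes below, since $(Y-g)/\varsigma$ lies in the span of $Y$ and $\cM_k$.

\begin{lemma}\label{basic}
Assume \ref{A1}, \ref{A2} and \ref{A4}. For any design, outside an event of probability $O(n^{-2})$, we have $\|\wm-m\|_*\le Cd_n$ whenever $\ws\in\cV$.
\end{lemma}

\begin{proof}
Let $f_g=\rho_{\ws}(Y-g)-\rho_{\ws}(u)$. Then $Pf_g\ge c\|g-m\|_*^2$, $Pf_g^2\le C\|g-m\|_*^2$ and $Pf_{\bar m}\le C\Delta^2$. With $x=\|\wm-m\|_*$, Lemma \ref{ep} gives
$cx^2-C(x\sqrt\xi+\xi)\le P_nf_{\wm}\le P_nf_{\bar m}\le Cd_n^2$.
\end{proof}

The same bounds show that $\inf_gP_n\rho_0((Y-g)/\varsigma)\cp\E\rho_0(u/\varsigma)$ for each $\varsigma\in\cV$ when $d_n\to0$. The limit is strictly decreasing in $\varsigma$, which gives the consistency of the $S$-scale stated in Remark \ref{remass}.

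\begin{proof}[Proof of \eqref{nik} and of Theorem \ref{upper}]
Let $v=a+\bb^\top\mathbf z+\sum_jv_j(x_j)\in\cM_k$. By \ref{S2} and \ref{D1}, $\Var v_j(X_j)\ge ck^{-\alpha}\|v_j-\E v_j\|_\infty^2$. Hence \ref{D2} yields
\begin{equation}\label{nik2}
\|\bb\|+\sum_j\|v_j-\E v_j\|_\infty\le Ck^{\alpha/2}\|v\|_2 .
\end{equation}
Since $|\E v|\le\|v\|_2$ and $\bZ$ is bounded, \eqref{nik} follows. Consequently,
\[
\|v\|_*\ge\|v\|_2/\max(1,\|v\|_\infty)\ge\min(\|v\|_2,\,ck^{-\alpha/2}).
\]
Take $v=\wm-\bar m$. We have $\|v\|_*=O_{\Prob}(d_n)$ by Lemma \ref{basic}, and $k^{\alpha/2}d_n\to0$ by assumption. So $\|v\|_2=O_{\Prob}(d_n)$ and $\|v\|_\infty\cp0$. Together with \eqref{nik2}, this proves the consistency statements.

It remains to remove the logarithm. Let $\bB$ be the vector of an orthonormal basis of $\cM_k$, so that $\|\bB\|^2\le Ck^\alpha$ and $\E\|\bB\|^2\le Ck$. For a bounded function $F$, the matrix $P_nF(u)\bB\bB^\top-\E F(u)\,\mathbf I$ has expected squared Frobenius norm at most $Ck^{\alpha+1}/n\to0$. Therefore
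\[
P_nv^2=\{1+o_{\Prob}(1)\}\|v\|_2^2,\qquad P_n\psi_\sigma'(u)v^2=\{\kappa_\sigma+o_{\Prob}(1)\}\|v\|_2^2 .
\]
The functions $\psi_\varsigma$ and $\partial_\varsigma\psi_\varsigma$ are odd and bounded, so
\[
\E\sup_{\varsigma\in\cV}\|P_n\psi_\varsigma(u)\bB\|\le\E\|P_n\psi_\sigma(u)\bB\|+\int_{\cV}\E\|P_n\partial_\varsigma\psi_\varsigma(u)\bB\|\,d\varsigma\le C\sqrt{k/n}.
\]
Uniformly over the sample, $\psi_{\ws}(Y-\wm)=\psi_{\ws}(u)-\psi_\sigma'(u)v+O(\Delta)+o_{\Prob}(1)|v|$. Inserting this into the equation $P_n\psi_{\ws}(Y-\wm)v=0$ gives
$\{\kappa_\sigma+o_{\Prob}(1)\}\|v\|_2^2\le O_{\Prob}(\Delta+\sqrt{k/n})\|v\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Write $m-\wm=\bb^\top\mathbf z+f_1(x_1)+f_2(x_2)$ and $d=\|m-\wm\|_*=O_{\Prob}(d_n)$. Let $\bZ'$ be a conditionally independent copy of $\bZ$ given $\bX$. Then $c\min(1,\|\bb\|)\le\|\bb^\top(\bZ-\bZ')\|_*\le2d$. For small $d$ this gives $\|\bb\|\le Cd$ and $\|f_1+f_2\|_*\le Cd$, which settles the case $p=1$.

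For $p=2$ and $0\le t\le1$, apply \ref{D2} to the pairs $(\cos tf_1,-\cos tf_2)$ and $(\sin tf_1,\sin tf_2)$. Each pair has a sum bounded in absolute value by $\min(2,|f_1+f_2|)$. With $X_j'$ an independent copy of $X_j$, we get
\[
\E\big[1-\cos t\{f_j(X_j)-f_j(X_j')\}\big]=\Var\cos tf_j(X_j)+\Var\sin tf_j(X_j)\le Cd^2 .
\]
Integrate over $t$, use $1-\sin(y)/y\ge c\min(1,y^2)$, and fix a suitable value of $X_j'$ by Fubini's theorem.
\end{proof}

\subsection{Proof of Proposition \ref{design}}

We first check that the function $\varphi$ exists.

\begin{lemma}\label{phi}
For every admissible $s$ there is $\varphi\in\cC^s$, supported in $[0.8,0.9]$, with $|\varphi|\le1$ and satisfying \eqref{exact}. For $s=\ell$ it can be taken infinitely differentiable.
\end{lemma}

\begin{proof}
If $s=\ell$, take a non-zero smooth function with this support and bound. On some interval $|\varphi^{(\ell)}|\ge c$. On each knot interval inside it, the squared $L^2$ distance from $\varphi$ to the polynomials of degree less than $\ell$ is at least $ck^{-2\ell-1}$. There are at least $ck$ such knot intervals.

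Otherwise, let $\Psi_{il}$ be orthonormal compactly supported wavelets with $\ell$ continuous derivatives and $\ell$ vanishing moments (Daubechies, 1992). Put $\varphi=c\sum_i2^{-i(s+1/2)}\sum_l\Psi_{il}$, summing over those supported in $[0.8,0.9]$. Since $s$ is not an integer, $\varphi\in\cC^s$. Choose $i$ with $Ck\le2^i<2Ck$ and $C$ large. At least $c2^i$ of the wavelets used at level $i$ have no knot in their support, so they are orthogonal to $\cS_k$. Bessel's inequality gives \eqref{exact}.
\end{proof}

The next lemma says that \eqref{null} is the only approximate additive relation under $\Lambda$. Its first step uses the doubling argument of Hyers (1941).

\begin{lemma}\label{rigid}
There is $d_0>0$ with the following property. Let $f_1,f_2,f_3$ be real measurable functions with $\|\sum_jf_j(X_j)\|_{*,\Lambda}\le d\le d_0$. Then there are numbers $\tau,c_1,c_2,c_3$, with $c_1+c_2+c_3=0$, such that $r_j=f_j-\tau G-c_j$ satisfies
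\[
\|r_j\|_{*,\pi_0}\le Cd,\qquad\|r_j\|_{*,\pi_{I_i}}\le C_i\,d\quad(i\ge0).
\]
The same holds with $\|\cdot\|_2$ in place of $\|\cdot\|_*$, for every $d>0$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be either of the two quantities. The $L^2$ statement is homogeneous, so in both cases we may assume that $d$ is small. Then an affine function of size $O(d)$ on an interval of length at least one inside $[-6,6]$ has coefficients $O(d)$.

\emph{Step 1.} Put $F_j=f_j\circ h$ and $R(x,y)=F_1(x)+F_2(y)+F_3(-x-y)$. In this step norms refer to Lebesgue measure. Triples of type (i) give $\|R\|\le Cd$ on $[-3,3]^2$. Write $\nabla_tF(x)=F(x+t)-F(x)$ for $x\in[-3,3-t]$. For $0\le t\le3$,
\[
\nabla_tF_1(x)-\nabla_tF_2(y)=R(x+t,y)-R(x,y+t).
\]
By Fubini's theorem there is a number $A(t)$ with $\|\nabla_tF_j-A(t)\|\le Cd$ for $j=1,2$. The identity $\nabla_{t+t'}F_1(x)=\nabla_tF_1(x+t')+\nabla_{t'}F_1(x)$ then shows that
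\[
|A(t+t')-A(t)-A(t')|\le Cd,\qquad t,t'\ge0,\quad t+t'\le3 .
\]
Subtracting the same linear function $\tau y$ from all three $F_j(y)$ leaves $R$ unchanged. We choose $\tau$ so that $A(3)=0$.

The function $A$ is bounded. Indeed, take $M$ such that $\{|F_1|>M\}\cap[-3,3]$ has length less than $1/2$. The set where $|\nabla_tF_1-A(t)|>1$ has length less than one, so $|A(t)|\le2M+1$. Let $A^*=\sup|A|$. For $t\le3/2$ we have $2|A(t)|\le A^*+Cd$, and for $t\ge3/2$ we have $|A(t)|\le|A(3-t)|+Cd$. Hence $A^*\le3Cd$.

It follows that $\|\nabla_tF_j\|\le Cd$ for $j=1,2$ and $t\le3$, and, by splitting $t$ in halves, for $t\le6$. Integrating over $t$ and using Fubini's theorem, we find $c_j$ with $\|F_j-c_j\|\le Cd$ on $[-3,3]$ for $j=1,2$. Put $c_3=-c_1-c_2$. The triangle inequality gives $\|F_3-c_3\|\le Cd$ under the law of $-U-U'$, whose density is bounded below on $[-5,5]$.

Thus the original $F_j$ are within $Cd$ of $\tau y+c_j$, on $[-3,3]$ for $j=1,2$ and on $[-5,5]$ for $j=3$. Repeat the argument with the other two coordinates in the last position. The three sets of affine functions agree up to $Cd$ on $[-3,3]$, so one set serves for all $j$ on $[-5,5]$. That is, $\|r_j\circ h\|\le Cd$ on $[-5,5]$.

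\emph{Step 2.} By \eqref{null}, $\sum_jr_j(X_j)=\sum_jf_j(X_j)$. In a triple of type (ii), two entries have bounded densities carried by $h([-5,5])$ and the other has law $\pi_0$. The triangle inequality gives $\|r_j\|_{\pi_0}\le Cd$. In the same way, triples of type (iii) give
$\max_j\|r_j\|_{\pi_{I_{i+1}}}\le2\max_j\|r_j\|_{\pi_{I_i}}+C\theta^{-i/2}d$,
and induction on $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{design}]
By independence, only the first three covariates need attention. Each has law
\[
\tfrac19\pi_0+\pi'+\sum_{i\ge0}w_i\pi_{I_i},\qquad w_i\asymp\theta^i\asymp|I_i|^\alpha,
\]
where $\pi'$ has a bounded density carried by $h([-6,6])$, a compact subset of the interior of $H$. Let $\Gamma$ consist of $0$ and the endpoints of the blocks. The marginal density therefore satisfies
\begin{equation}\label{dens}
f_X(x)\asymp\dist(x,\Gamma)^{\alpha-1}.
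\end{equation}
The right half of an interval $I$ lies in $[|I|/2,1]$, so it meets only blocks of length at least $c|I|$. Hence $I$ contains a subinterval of length $c|I|$ at distance at least $c|I|$ from $\Gamma$. This proves \ref{D1} and the statements about the densities.

For \ref{D2}, let $f_1,f_2,f_3$ be bounded and let $\|\sum_jf_j(X_j)\|_2\le d$. It suffices to show that $\Var f_j(X_j)\le Cd^2$. Put
\[
a_{j,i}=\int f_j\,d\pi_{I_i},\qquad\Sigma_i=\sum_{j=1}^3a_{j,i},\qquad y_{j,i}=\Sigma_i-a_{j,i}+a_{j,i+1},
\]
and write $|x|_\theta^2=\sum_i\theta^ix_i^2$ for a sequence $x$. All these sequences are bounded, so their norms are finite. Given its level and order, a triple of type (iii) has independent entries. Therefore
\begin{equation}\label{chain}
\sum_i\theta^i\Var_{\pi_{I_i}}(f_j)+|y_j|_\theta^2\le Cd^2 .
\end{equation}
Now $\sum_jy_{j,i}=2\Sigma_i+\Sigma_{i+1}$, and the shift has norm at most $\theta^{-1/2}<2$. Hence $|\Sigma|_\theta\le Cd$. The increments $a_{j,i+1}-a_{j,i}=y_{j,i}-\Sigma_i$ then have norm at most $Cd$. The sequence $x_i=a_{j,i}-a_{j,0}$ starts at zero, so $|x|_\theta\le\theta^{1/2}(|x|_\theta+Cd)$, and $|x|_\theta\le Cd$. With \eqref{chain}, this gives
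\[
\sum_i\theta^i\int(f_j-a_{j,0})^2\,d\pi_{I_i}\le Cd^2 .
\]
Finally, apply the $L^2$ version of Lemma \ref{rigid}. Since $G=1$ on $I_0$, we have $|a_{j,0}-\tau-c_j|\le Cd$. Summing over $j$ gives $|\Sigma_0-3\tau|\le Cd$, so $|\tau|\le Cd$. As $|G|\le8$ on the blocks $J$, $H$ and $I_0$, we conclude that $\|f_j-a_{j,0}\|_{2,\pi_0}\le Cd$. Since $\pi'\le C\pi_0$, the variance bound follows.
\end{proof}

\subsection{Proofs of Theorem \ref{lower} and Corollary \ref{variants}}

Put $J^+=[0.7,0.95]$ and $T(t)=\max\{-1,\min(t,1)\}$. The next lemma shows that $e$ is nearly orthogonal to splines, even after truncation.

\begin{lemma}\label{spl}
(a) The function $e$ vanishes outside $J'$, $\|e\|_\infty\le C\Delta$, and $\int(\varphi-Q\varphi)e=\int e^2\ge c\Delta^2$. For every $v\in\cS_k$,
\[
\Big|\int ev\Big|\le C\Delta k^{-1/2}\|v\|_{L^2(J^+)} .
\]
(b) If $v\in\cS_k$, $\|g\|_\infty\le1$ and $\|g-v\|_{*,\pi_J}\le d$, then
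\[
\Big|\int e\,T(g-v)-\int eg\Big|\le C\Delta\big\{d^2+k^{-1/2}(d+\|g\|_\infty)\big\}.
\]
\end{lemma}

\begin{proof}
(a) The matrix $(k\int B_iB_l)$ of the $B$-splines supported in $J'$ is banded, and by \ref{S1} its eigenvalues lie in $[c,C]$. The entries of its inverse therefore decay exponentially away from the diagonal (Demko \textsl{et al.}, 1984), so $\Pi$ is bounded in the supremum norm. As $Q$ is local, $Q\varphi$ lies in the range of $\Pi$. Hence $e=(\mathrm{Id}-\Pi)(\varphi-Q\varphi)$, and with \eqref{exact} this gives the first claims. Only the $O(1)$ $B$-splines that straddle an endpoint of $J'$ contribute to $\int ev$. By \ref{S1}, each contributes at most $C\Delta k^{-1}k^{1/2}\|v\|_{L^2(J^+)}$.

(b) Obtain $v^\circ$ from $v$ by deleting the terms whose coefficients exceed a large constant $C_0$ in absolute value. By \ref{S1} and \ref{S2}, the support of each deleted $B$-spline contains an interval of length $c/k$ on which $|v|\ge2$, and hence $|g-v|\ge1$. The supports have bounded overlap, and the density of $\pi_J$ is bounded below near $J^+$. So at most $Ckd^2$ deleted $B$-splines meet $J^+$.

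It follows that $T(g-v)=g-v^\circ$ on $J^+$, except on a set of length $Cd^2$. Both functions are bounded by $C_0+1$. Therefore
\[
\int e\,T(g-v)=\int eg-\int ev^\circ+O(\Delta d^2),\qquad\|v^\circ\|_{L^2(J^+)}\le\|g\|_\infty+Cd,
\]
and part (a) completes the proof.
\end{proof}

Define the spline $\bar G=\Pi\varphi+S^\sharp$. By \ref{S3}, $\bar G=G-e$ except within $C/k$ of $\Gamma$. This neighbourhood has length $O(k^{-1}\log k)$. Hence, by \eqref{dens} and \eqref{null},
\begin{equation}\label{bad}
\Lambda\Big\{\sum_{j=1}^3\bar G(X_j)\ne-\sum_{j=1}^3e(X_j)\Big\}\le Ck^{-\alpha}\log k .
\end{equation}
We prove Theorem \ref{lower} in a form that also covers Corollary \ref{variants}.

\begin{proposition}\label{general}
Assume \ref{A1} to \ref{A4} and \eqref{range}, with $s<\alpha/2$ admissible. Let the covariates carry a label $\iota\in\{0,1\}$, with $\Prob(\iota=1)>0$ and with $\varepsilon$ independent of $(\iota,\bZ,\bX)$. Given $\iota=1$, let $(X_1,X_2,X_3)$ have law $\Lambda$ and be independent of the other covariates. Put $\cE=\iota\sum_{j\le3}e(X_j)$, and suppose that some $w\in\cM_k$ satisfies $\Prob(w\ne-\cE)\le Ck^{-\alpha}\log k$. Then (a) and (b) of Theorem \ref{lower} hold.
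\end{proposition}

\begin{proof}
Put $\delta=m-\wm$ and $d=Cd_n$. Condition \eqref{range} implies
\begin{equation}\label{small}
d^2+d\,k^{-\min(s,1)/2}+\sqrt{\log n/n}=o(\Delta).
\end{equation}
We work on the event where $\ws\in\cV$, where Lemma \ref{basic} and the applications of Lemma \ref{ep} below are valid, and where
\[
b_n:=P_n(w\ne-\cE)\le C(k^{-\alpha}\log k+\log n/n)=o(\Delta^2).
\]
The last bound comes from Bernstein's inequality and $\alpha>2s$. Apart from $\ws\in\cV$, these conditions fail with probability $O(n^{-2})$. We omit the subscript $\ws$.

\emph{Step 1: an extra estimating equation.} Compare $\wm$ with $\wm+tw$, where $|t|\le1$. Where $w=-\cE$, the residual of the latter is $Y-\wm+t\cE$. Since $0\le\rho\le1$,
\begin{equation}\label{compare}
0\le P_n\{\rho(Y-\wm+t\cE)-\rho(Y-\wm)\}+b_n\le tP_n\psi(Y-\wm)\cE+Ct^2\Delta^2+b_n .
\end{equation}
Taking $t$ small and of either sign, we get $P_n\psi(Y-\wm)\cE=o(\Delta^2)$. Next write
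\[
P_n\psi(Y-\wm)\cE=P_n\psi(u)\cE+(P_n-P)\{\psi(u+\delta)-\psi(u)\}\cE+P\lambda(\delta)\cE .
\]
Apply Lemma \ref{ep} after dividing by $\Delta$. With $N=1$, it bounds the first term on the right by $C\Delta\sqrt{\log n/n}$. With $N=k$, and since $\|\delta\|_*\le d$, it bounds the second by $C\Delta d^2$. By \eqref{small},
\begin{equation}\label{score}
P\lambda(\delta)\cE=o(\Delta^2).
\end{equation}

\emph{Step 2: the form of the fit.} Condition on $\iota=1$. Write $\delta=\sum_{j\le3}f_j(X_j)+r_0$, where $f_j$ equals $\eta_j-\weta_j$ up to a constant and $r_0$ depends only on the other covariates. By independence and Fubini's theorem, the constants can be chosen so that both terms have truncated norm at most $Cd$. Lemma \ref{rigid} provides $\tau$ and $r_1,r_2,r_3$ with
\[
\delta=r_0+r_1(X_1)+r_2(X_2)+r_3(X_3).
\]
On $J$ we have $G=\varphi$. So, on $J$, $r_j=g_j-v_j$ with $v_j\in\cS_k$ and $g_j=\eta_j-Q\eta_j-\tau e$.

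We claim that $\|g_j\|_\infty\le Cd$. Lemma \ref{spl}(a) gives $\|g_j\|_\infty\le C\Delta(1+|\tau|)$ and $|\int eg_j|\ge c|\tau|\Delta^2-C\Delta^2$. Hence
\[
\Big|\int eg_j\Big|\ge c\Delta\|g_j\|_\infty-C\Delta^2 .
\]
Apply Lemma \ref{spl}(b) to $tg_j$ and $tv_j$, where $t=1/\max(1,\|g_j\|_\infty)$. Since $|\int e\,T(tr_j)|\le C\Delta d$, we obtain $(c-Ck^{-1/2})\min(1,\|g_j\|_\infty)\le Cd$. This proves the claim, and also that $t=1$. Lemma \ref{spl}(b) and \eqref{small} now yield
\begin{equation}\label{own}
\int e\,T(r_j)=\int(\eta_j-Q\eta_j)e-\tau\int e^2+o(\Delta^2).
\end{equation}

\emph{Step 3: the value of $\tau$.} By \eqref{facts}, all real $t_0,\dots,t_3$ satisfy
\[
\Big|\lambda\Big(\sum_it_i\Big)-\kappa\sum_iT(t_i)\Big|\le C\sum_i\min(1,t_i^2).
\]
The factor $\iota\,e(X_1)$ vanishes unless the triple is of type (ii) and $X_1=W\in J'$. On $J'$ the measure $\Prob(\iota=1,X_1\in dx)$ has a constant density $f_*>0$. Given $X_1=x\in J'$, each of $X_2$ and $X_3$ is distributed as $h(V-\varphi(x)/2)$, and this law is dominated by $C\pi_0$. Therefore
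\[
\E\{\iota\,\lambda(\delta)e(X_1)\}=\kappa f_*\int e\,\{T(r_1)+\Phi\circ\varphi\}+O(\Delta d^2),
\]
where, for $|y|\le1$,
\[
\Phi(y)=\E\{T(r_0)\mid\iota=1\}+\frac12\sum_{j=2}^3\int_{-1-y/2}^{1-y/2}T\big(r_j(h(z))\big)\,dz .
\]
The Cauchy--Schwarz inequality gives $|\Phi|\le Cd$ and $|\Phi(y)-\Phi(y')|\le Cd|y-y'|^{1/2}$. By \ref{S3}, the spline $(\Phi\circ\varphi)^\sharp$ is bounded by $Cd$ and lies within $Cd\,k^{-\min(s,1)/2}$ of $\Phi\circ\varphi$. Lemma \ref{spl}(a) and \eqref{small} then give $\int e\,(\Phi\circ\varphi)=o(\Delta^2)$.

The same calculation applies to $X_2$ and $X_3$. Summing and using \eqref{own}, we find
\[
P\lambda(\delta)\cE=3\kappa f_*(\tau_k-\tau)\int e^2+o(\Delta^2).
\]
Comparison with \eqref{score} shows that $\tau-\tau_k\to0$. By Lemma \ref{rigid}, $r_j\to0$ in measure on every block, and hence on $[0,1]$. This proves (a).

\emph{Step 4: divergence.} Let $X$ and $X'$ be independent, each with the marginal law of $\Lambda$, and suppose $|\tau_k|\ge\tau_0>0$. By Proposition \ref{design} and part (a), for every fixed $M$,
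\[
\|\delta\|_2^2\ge c\,\E\{f_1(X)-f_1(X')\}^2\ge c\,\E\min\big[M,\tau_0^2\{G(X)-G(X')\}^2\big]-o_{\Prob}(1).
\]
The last expectation tends to infinity with $M$, since $\E G^2(X)=\infty$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{bad}, Proposition \ref{general} applies with $\iota\equiv1$ and $w=\sum_{j\le3}\bar G(x_j)$. If $\eta_j=\varphi$ for $j\le3$, then $\tau_k=1$ and $\eta_j-G=-S$.

For the data-driven choice in Remark \ref{remmain}, note that the bounds in the last proof are uniform over $\ws\in\cV$, and that for each $k$ they fail with probability $O(n^{-2})$. A union bound over at most $n$ values of $k$ completes the argument.
\end{proof}

\begin{proof}[Proof of Corollary \ref{variants}]
(a) Choose $\max(1,2s)<\alpha<2s+1$ and put $J_0=[0.70,0.72]$. Let $\iota$ be a fair coin.
\begin{itemize}
\item If $\iota=1$, take $(X_1,X_2,X_3)\sim\Lambda$ and, independently, $X_4$ uniform on $J_0$.
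\item If $\iota=0$, choose $j\in\{1,2,3\}$ at random, take $X_j=X_4$ uniform on $[0,1]$ and, independently, take the other two coordinates uniform on $J_0^2$.
\end{itemize}
Let $\bZ$ be uniform on $[-1,1]^q$ and independent of the rest. Take $\eta_1=\eta_2=\eta_3=\varphi$ and $\eta_4=0$. The marginal densities of $\bX$ are bounded and at least $1/6$.

For large $k$, $\bar G$ vanishes on $J_0$. So $w=\sum_{j\le3}\bar G(x_j)-\bar G(x_4)$ vanishes when $\iota=0$ and equals $\sum_{j\le3}\bar G(X_j)$ when $\iota=1$. By \eqref{bad} and Proposition \ref{general}, $\|\wm-m\|_2\cp\infty$.

Now let $v=a+\bb^\top\mathbf z+\sum_jv_j(x_j)\in\cM_k$. As in \eqref{nik2}, the case $\iota=1$ bounds $\|\bb\|$ and the oscillations of $v_1,v_2,v_3$ by $Ck^{\alpha/2}\|v\|_2$. The case $\iota=0$, $j=1$ bounds the oscillation of the spline $v_1+v_4$ by $Ck^{1/2}\|v\|_2$. Hence \eqref{nik} holds and \eqref{ls} applies. The same two steps show that, if $v=0$ almost surely and the $v_j$ are continuous, then $\bb=0$ and all $v_j$ are constant.

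(b) Take $\alpha=1$ and $\eta_j=\varphi$, and let $Z$ be a fair coin. Given $Z=0$, let $\bX\sim\Lambda$. Given $Z=1$, let $\bX$ be uniform on $I_0^3$. Then \ref{D1} holds, and $Z$ is the indicator of $\{\bX\in I_0^3\}$.

To check \ref{D2}, let $d=\|a+bZ+\sum_jg_j(X_j)\|_2$ and $a_j=\E\{g_j(X_j)\mid Z=0\}$. Proposition \ref{design} gives $|a+\sum_ja_j|\le Cd$ and, given $Z=0$, $\|g_j-a_j\|_2\le Cd$. The last bound also holds given $Z=1$, since $\pi_{I_0}$ is dominated by a multiple of the marginal of $\Lambda$. Hence $|b|\le Cd$ and \ref{D2} holds. By \eqref{ls}, $\widehat\beta_{\rm LS}\cp\beta$.

When $Z=1$ we have $\sum_jG(X_j)=3$. So Proposition \ref{general} applies with $\iota=1-Z$ and $w=\sum_j\bar G(x_j)-3z$. In its proof we may take $r_0=0$, and we obtain $\tau\cp1$. When $Z=1$,
\[
\delta=\beta-\widehat\beta+3\tau+\sum_jr_j(X_j).
\]
Both $\delta$ and the $r_j(X_j)$ have truncated norm $O_{\Prob}(d_n)$ there. Thus $\widehat\beta\cp\beta+3$.
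\end{proof}

\subsection{Proof of Theorem \ref{gamma}}

Put $L=\log n$ and $\widetilde\rho(t)=\rho(\min(|t|,L))$, and let $\widetilde f_g=\widetilde\rho_{\ws}(Y-g)-\widetilde\rho_{\ws}(u)$. Then $|\widetilde f_g|\le CL\min(1,|g-m|)$.

Formula \eqref{layer} holds for $\widetilde\rho$, with the integral stopped at $\varsigma L$. Its integrand is non-negative. For normal errors it is at least $c\min(1,t^2)$ when $y/\varsigma$ lies in a fixed compact interval on which $\psi>0$. Hence $P\widetilde f_g\ge c\|g-m\|_*^2$ and $P\widetilde f_{\bar m}\le C\Delta^2$.

With probability tending to one, $\ws\in\cV$ and $\max_i|u_i|\le C\sqrt L$. Then $\rho_{\ws}$ and $\widetilde\rho_{\ws}$ agree at all the residuals of $\bar m$, so that
\[
P_n\widetilde f_{\wm}+P_n(\rho_{\ws}-\widetilde\rho_{\ws})(Y-\wm)\le P_n\widetilde f_{\bar m}.
\]
Apply Lemma \ref{ep} to the functions $\widetilde f_g/L$, as in Lemma \ref{basic}. With $\delta=m-\wm$, we obtain
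\begin{equation}\label{unb}
\|\delta\|_*^2+P_n(\rho_{\ws}-\widetilde\rho_{\ws})(Y-\wm)\le CL^2d_n^2 .
\end{equation}

(a) By \eqref{unb} and Lemma \ref{ep}, $P_n\min(1,\delta^2)\le CL^2d_n^2$. At observations where $|\delta|>C_1L$, with $C_1$ large, we have $(\rho_{\ws}-\widetilde\rho_{\ws})(Y-\wm)\ge c|\delta|^\gamma$. Splitting the sample accordingly gives
\[
P_n\delta^2\le CL^4d_n^2\big(1+\|\delta\|_\infty^{2-\gamma}\big).
\]
Since $\nu<1/\alpha$, inequality \eqref{nik} and the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) show that, with probability tending to one, $P_nv^2\ge\|v\|_2^2/2$ for all $v\in\cM_k$. Since $\nu\le1/(2s+1)$, we have $d_n^2\le CL\Delta^2$. For $v=\wm-\bar m$ it follows that
\[
\|v\|_2^2\le CL^5k^{-2s}\big(1+k^{\alpha(2-\gamma)/2}\|v\|_2^{2-\gamma}\big)=o(1)\big(1+\|v\|_2^{2-\gamma}\big).
\]
Hence $\|v\|_2\cp0$.

(b) We follow the proof of Proposition \ref{general}, with $\iota\equiv1$, $w=\sum_{j\le3}\bar G(x_j)$ and $d=CLd_n$, using \eqref{unb} in place of Lemma \ref{basic}. Relation \eqref{small} still holds, because the inequality on $\nu$ is strict. The function $\lambda_\varsigma$ is the convolution of a bounded odd function with a normal density, and $\kappa_\varsigma=\E\{u\psi_\varsigma(u)\}/\sigma^2>0$. So the last three bounds in \eqref{facts} remain valid.

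The only other use of the boundedness of $\rho$ is the term $b_n$ in \eqref{compare}. Put $\chi=\log2/\log(1/\theta)$. On $[c/k,1]$ we have $|S|\le Ck^{\alpha\chi}$, so \ref{S3} gives $\|w\|_\infty\le Ck^{\alpha\chi}$. Condition \textbf{A2$'$} implies $|\rho(x+y)-\rho(x)|\le C(1+|y|)^\gamma$ for all $x$ and $y$. Therefore \eqref{compare} holds with
\[
b_n=Ck^{\alpha\chi\gamma}P_n(w\ne-\cE)=O_{\Prob}\big(k^{-\alpha(1-\chi\gamma)}\log k\big).
\]
As $\theta$ decreases to $1/4$, $\chi$ decreases to $1/2$. Since $\alpha(1-\gamma/2)>2s$, we get $b_n=o_{\Prob}(\Delta^2)$ for $\theta$ close to $1/4$. The rest of the proof is unchanged. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \textit{J. Econometrics}, \textbf{186}, 345--366.
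\item Boente, G. and Mart\'{\i}nez, A. M. (2021). A robust spline approach in partially linear additive models. arXiv:2107.12987.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \textit{Ann. Statist.}, \textbf{17}, 453--510.
\item Daubechies, I. (1992). \textit{Ten Lectures on Wavelets}. SIAM.
\item de Boor, C. (2001). \textit{A Practical Guide to Splines}, revised edition. Springer.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \textit{Math. Comp.}, \textbf{43}, 491--499.
\item Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\item Freedman, D. A. and Diaconis, P. (1982). On inconsistent $M$-estimators. \textit{Ann. Statist.}, \textbf{10}, 454--461.
\item Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{37}, 503--522.
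\item He, X. and Shi, P. (1996). Bivariate tensor-product $B$-splines in a partly linear model. \textit{J. Multivariate Anal.}, \textbf{58}, 162--181.
\item He, X., Zhu, Z. and Fung, W. (2002). Estimation in a semiparametric model for longitudinal data with unspecified dependence structure. \textit{Biometrika}, \textbf{89}, 579--590.
\item Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. \textit{Statist. Sinica}, \textbf{11}, 173--197.
\item Hyers, D. H. (1941). On the stability of the linear functional equation. \textit{Proc. Natl. Acad. Sci. USA}, \textbf{27}, 222--224.
\item Mart\'{\i}nez, A. M. (2025). A robust estimation and variable selection approach for sparse partially linear additive models. arXiv:2502.13126.
\item Simons, G. (1977). An unexpected expectation. \textit{Ann. Probab.}, \textbf{5}, 157--158.
\item Stone, C. J. (1985). Additive regression and other nonparametric models. \textit{Ann. Statist.}, \textbf{13}, 689--705.
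\item Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. \textit{Ann. Statist.}, \textbf{14}, 590--606.
\item Talagrand, M. (1996). New concentration inequalities in product spaces. \textit{Invent. Math.}, \textbf{126}, 505--563.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.}, \textbf{12}, 389--434.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \textit{Ann. Statist.}, \textbf{15}, 642--656.
\end{list}

\end{document}
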